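# A Product Formula for the Landscape of Tensor Network Structure Search: Long Gaussian Rings and Near-Isometric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) attributed the efficiency of alternating local enumeration (ALE) in tensor network structure search to a conjecture: locally, the objective is a low-rank tensor in the structure variables. We compute this landscape for two classes of planted networks with true ranks $\mathbf n$. In both, the best relative squared error at ranks $\mathbf r$ is governed by the formula $1-\prod_e\min(1,r_e/n_e)$.

For Gaussian tensor rings with ranks in $[R_0,R]$, the formula holds with high probability, to relative error $\varepsilon$, at every $\mathbf r\le\mathbf n+s\mathbf 1$. This requires $s<R_0$, order $N\ge(R/\varepsilon)^{O(2^s)}$, and a large enough mode dimension. A constant mode dimension suffices when $\varepsilon$ and $R/R_0$ are fixed and $N\le e^R$. The condition $s<R_0$ cannot be relaxed. For isometric cores on any graph, the formula is exact if and only if no undersized bond is bypassed by a path of oversized bonds.

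Given exact evaluations and suitable penalties, ALE then recovers the ranks of these rings from noisy data, starting from an overestimate by at most $s$. For near-isometric cores it recovers the whole topology from the empty graph, using a logarithmic loss. In both cases the number of evaluations is linear in the dimension of the search space.

## 1. Introduction

A tensor network (TN) is useful only after its graph and ranks have been chosen. Making this choice is called *TN structure search* (TN-SS). There are exponentially many candidates, and evaluating one means fitting a whole network.

Li et al. (2023) found that very few evaluations suffice in practice. Their algorithm TnALE updates one structure variable at a time. It identifies randomly generated networks even when the ranks exceed the mode dimension. Their explanation rests on the conjecture that the optimization landscape is a low-rank tensor in neighborhoods, which they checked numerically on random tensor rings. They also left open the issues of poor local minima and of identifiability under noise.

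These questions all ask how well a network with loops can be approximated at the wrong ranks. For the two models studied here, our answer is

$$\mathrm{RSE}(\mathbf r)\approx1-\Theta(\mathbf r),\qquad \Theta(\mathbf r):=\prod_e\min\Big(1,\frac{r_e}{n_e}\Big),\tag{1}$$

where RSE is the best relative squared error and $\mathbf n$ is the planted structure. As a function of $\mathbf r$, $\Theta$ is a tensor of rank one.

Truncating each bond gives the upper bound in (1). The lower bound is harder, because a loop can carry information around an undersized bond. Take a ring whose ranks all equal an even number $n$. One rank can be halved at no loss if all the others are doubled. If instead one rank is lowered to $n-1$ and the others are raised to $n+2$, then no unfolding certifies any loss, since $(n-1)(n+2)\ge n^2$. We show that on a long enough ring, a surplus short of doubling gives almost no benefit. The obstruction is topological and comes from the fundamental group of the unitary group.

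Our contributions are as follows.

- We prove (1) on entire neighborhoods for long mixing rings, including Gaussian rings whose ranks far exceed the mode dimension. This gives the conjectured low-rankness in that model, with an explicit error (Theorem 3.2, Corollary 3.4).
- For isometric cores on any graph, we determine exactly where (1) is an equality. We also bound the deviation for well-conditioned cores (Theorem 3.7).
- We derive recovery guarantees for ALE in both models, without assuming convexity or low-rankness of the objective (Theorems 4.1 and 4.2).

### 1.1. Related Works

**Structure search and identifiability.** Discrete search for TN structures was developed by Li & Sun (2020), Hashemizadeh et al. (2020) and Li et al. (2022; 2023). Chen et al. (2022) recover the ordering of a ring when the ranks are small relative to the mode dimension. The fundamental theorem of Molnár et al. (2018) compares two exact representations that are both normal. Our competing network is approximate and may be arbitrarily ill-conditioned. This matters because TN formats with loops need not be closed (Landsberg et al., 2012).

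**Approximation with loops.** For tensor trains, truncated SVDs are optimal up to a factor $N-1$ in squared error (Oseledets, 2011). With loops there are effective truncation methods (Evenbly, 2018), but minimal ranks need not be unique (Ye & Lim, 2018), and bonds can be rerouted (Caro et al., 2026). We know of no earlier determination of the optimal error for random rings. The upper bound in Theorem 3.7 applies the quantum Finner inequality of Renou et al. (2019).

**Random networks.** Spectral gaps of random transfer operators are due to Hastings (2007), Pisier (2014) and Lancien & Pérez-García (2022). Proposition 3.3 adapts Pisier's moment argument. Our noise estimate uses the sign-pattern bound of Warren (1968), which Khavari & Rabusseau (2021) applied to TN models.

## 2. Preliminaries

This section fixes notation and recalls the search problem and the algorithm.

### 2.1. Notations

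Tensors are written in calligraphic letters, with the Euclidean inner product and norm $\|\cdot\|$. Inequalities between vectors are entrywise. We write $a=b\pm c$ for $|a-b|\le c$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For $n\times n$ matrices we use the normalized quantities

$$\tau(B)=\tfrac1n\operatorname{tr}B,\qquad\langle B,B'\rangle=\tau(B^\top B'),\qquad|B|=\langle B,B\rangle^{1/2}.$$

The spectral norm is $\|B\|_{\rm op}$, and $E_{xy}$ is a matrix unit. Norms and adjoints of maps between matrix spaces refer to $|\cdot|$.

### 2.2. Tensor Network Structure Search

There are $N\ge3$ vertices, each with a mode of dimension $d$, and $K$ admissible edges. A structure is a vector $\mathbf r\in\mathbb Z_+^K$, where $r_e=1$ means that $e$ is absent. For rank selection on a ring, $K=N$. For topology search, all $K=\binom N2$ pairs are admissible.

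Let $TNS(\mathbf r)$ be the set of real tensors representable with structure $\mathbf r$. Let $\phi(\mathbf r)=d\sum_v\prod_{e\ni v}r_e$ be the parameter count. For a weight $\lambda>0$, the objective is

$$f(\mathbf r)=\phi(\mathbf r)+\lambda\,\mathrm{RSE}(\mathbf r),\qquad \mathrm{RSE}(\mathbf r)=\inf_{\mathcal Z\in TNS(\mathbf r)}\frac{\|\mathcal X-\mathcal Z\|^2}{\|\mathcal X\|^2}.$$

Since $TNS(\mathbf r)$ is a cone, the *fidelity* $F=1-\mathrm{RSE}$ equals the supremum of $\langle\mathcal X,\mathcal Z\rangle^2/\|\mathcal X\|^2$ over unit $\mathcal Z\in TNS(\mathbf r)$.

The data are planted: $\mathcal X\in TNS(\mathbf n)$. Put $R_0=\min_e n_e$ and $R=\max_e n_e$. An edge is *deficient* if $r_e<n_e$ and *surplus* if $r_e>n_e$.

### 2.3. Alternating Local Enumeration

An ALE update of radius $h$ evaluates all positive values in $[r_e-h,r_e+h]$ for one coordinate and keeps the best. A *sweep* updates each coordinate once, in any order, and costs at most $(2h+1)K$ evaluations. We assume that each evaluation returns the exact inner infimum.

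## 3. The Landscape of Planted Networks

We first treat rings, where the mode dimension may be much smaller than the ranks, and then arbitrary graphs. All proofs are in Appendix A.

### 3.1. Tensor Rings

Index vertices and edges modulo $N$, with vertex $v$ between edges $v-1$ and $v$. Then

$$\mathcal X(i_1,\dots,i_N)=\operatorname{tr}\big(A_1^{i_1}\cdots A_N^{i_N}\big),\qquad A_v^i\in\mathbb R^{n_{v-1}\times n_v}.$$

The transfer operator at $v$ is $\mathsf T_v(B)=\sum_i(A_v^i)^\top BA_v^i$.

**Definition 3.1 (mixing ring).** The ring is *$\eta$-mixing* if, after multiplying its cores by nonzero scalars, there are symmetric matrices $\rho_e,\sigma_e$ such that

$$\|\rho_e-I\|_{\rm op}\le\eta,\qquad\|\sigma_e-I\|_{\rm op}\le\eta,\qquad\langle\rho_e,\sigma_e\rangle=1,$$

and

$$\mathsf T_v=\langle\sigma_{v-1},\cdot\rangle\rho_v+\mathsf D_v,\qquad\|\mathsf D_v\|\le\eta,\quad\mathsf D_v\rho_{v-1}=0,\quad\mathsf D_v^*\sigma_v=0.$$

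This condition concerns only the planted cores. Nothing is assumed about the fitted ones.

**Theorem 3.2 (product formula for rings).** *There is an absolute constant $C_0$ with the following property. Let $\mathcal X$ be an $\eta$-mixing ring with $0<\eta\le1/100$. Let $s$ be an integer such that*

$$0\le s<R_0,\qquad N\ge(R/\eta)^{C_02^s}.$$

*Then every $\mathbf r\le\mathbf n+s\mathbf 1$ satisfies*

$$\mathrm{RSE}(\mathbf r)=(1\pm C_0\eta)\big(1-\Theta(\mathbf r)\big).$$

The next proposition covers Gaussian cores, which Li et al. (2023) used for their synthetic data.

**Proposition 3.3 (Gaussian rings are mixing).** *Let the core entries be independent standard Gaussians. Suppose that $N\ge R$, $0<\eta\le1/100$, $0<\gamma<1$, and*

$$d\ge\frac C{\eta^2}\Big(\frac{R+\log(N/\gamma)}{R_0}\Big)^2.$$

*Then the ring is $\eta$-mixing with probability at least $1-\gamma$.*

For comparable ranks and $N/\gamma\le e^R$, one may therefore take $\eta$ of order $d^{-1/2}$, however large the ranks are. The low-rankness of the objective follows. So does that of its reciprocal, which is the tensor considered by Li et al. (2023, Section 4.2).

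**Corollary 3.4 (low-rank landscape).** *In the setting of Theorem 3.2, suppose $\varepsilon:=C_0\eta\le1/4$. For every $\lambda>0$:*

1. *On $\{\mathbf r\le\mathbf n+s\mathbf 1\}$, we have $f=(1\pm\varepsilon)\hat f$ for a tensor $\hat f$ of tensor-train rank at most $5$.*
2. *Suppose also that $s\le\varepsilon R_0$. On the box $(1-\varepsilon)\mathbf n\le\mathbf r\le\mathbf n+s\mathbf 1$, the tensor $1/f$ is approximated to entrywise relative error $O(\varepsilon)$ by a sum of $O(\varepsilon^{-1}\log(R/\varepsilon))$ rank-one tensors.*

Neither rank bound depends on $N$ or $\lambda$. The key step toward Theorem 3.2 is the following lemma.

**Lemma 3.5 (a unitary that lowers the rank).** *Let $P_1,P_2$ be complex matrices of rank at most $t$, where the domain of $P_1$ and the codomain of $P_2$ are $\mathbb C^n\otimes\mathbb C^k$. If $n$ does not divide $t$, then some unitary $M\in U(n)$ satisfies*

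$$\operatorname{rank}\big(P_1(M\otimes I)P_2\big)\le t-1.$$

We use it to combine $2^s$ bonds of rank $n+s$ into one effective bond of rank $n$. Because $M$ is unitary, the resulting error bounds do not depend on the conditioning of the fitted cores.

**Remark 3.6 (the threshold is sharp).** Let all planted ranks equal an even $n$. Write one bond index as a pair in $[n/2]\times[2]$, and pass its second component the other way around the ring. This represents $\mathcal X$ exactly at $\mathbf r=(n/2,2n,\dots,2n)$, where $\Theta=1/2$. Hence Theorem 3.2 fails at $s=R_0$, for every $N$.

### 3.2. Arbitrary Topologies

Now let all pairs be admissible, so that the fitted and planted graphs may differ. Regard each planted core as a linear map $A_v:\bigotimes_{e\ni v}\mathbb R^{n_e}\to\mathbb R^d$, and put $D=\max_v\prod_{e\ni v}n_e$.

A structure has a *bypass* if the endpoints of some deficient edge are joined by a path of surplus edges. Let $U$ be the set of endpoints of edges with $r_e\ne n_e$. Let $u(\mathbf r)\le N$ be the number of vertices that lie in $U$ or are adjacent to $U$ in the planted graph.

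**Theorem 3.7 (product formula on any graph).** *Suppose every $A_v$ is injective with condition number at most $\kappa$.*

1. *Every structure satisfies $F(\mathbf r)\ge\kappa^{-2u(\mathbf r)}\Theta(\mathbf r)$.*
2. *Every structure without a bypass satisfies $F(\mathbf r)\le\kappa^{2u(\mathbf r)}\Theta(\mathbf r)$.*
3. *If $\kappa=1$, then $F(\mathbf r)=\Theta(\mathbf r)$ if and only if $\mathbf r$ has no bypass.*

There are at most $R\log(1/\Theta)$ deficient edges. So if the planted graph has maximum degree $\Delta$, every $\mathbf r\le\mathbf n$ satisfies

$$F(\mathbf r)=\Theta(\mathbf r)^{\,1\pm4(\Delta+1)R\log\kappa}.$$

This estimate does not depend on the size of the network, and it covers lattices such as PEPS. For Gaussian cores with $d\ge C(D+\log(N/\gamma))$, standard singular value bounds give

$$\log\kappa\le C\sqrt{(D+\log(N/\gamma))/d}\tag{2}$$

with probability at least $1-\gamma$ (Vershynin, 2018).

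## 4. Evaluation Efficiency

We now apply these formulas to ALE. First let the observation be $\mathcal Y=\mathcal X+\mathcal E$, where $\mathcal X$ is a ring. Measure the noise by

$$\nu=\sup\{\langle\mathcal E,\mathcal Z\rangle:\ \mathcal Z\text{ is a unit-norm ring with all ranks at most }4R\}.$$

**Theorem 4.1 (rank recovery under noise).** *Assume the hypotheses of Theorem 3.2, with $C_0\eta\le1/2$ and $\|\mathcal X\|=1$. Run ALE with radius $1\le h\le R$ on*

$$\phi(\mathbf r)+\lambda\inf_{\mathcal Z\in TNS(\mathbf r)}\|\mathcal Y-\mathcal Z\|^2,\qquad\text{where }\ \lambda\ge64dR^2\ \text{ and }\ \lambda\nu^2\le dR_0.$$

*From every start in $[\mathbf n,\mathbf n+s\mathbf 1]$, ALE reaches $\mathbf n$ within $\lceil s/h\rceil$ sweeps and stays there.*

*If $\mathcal E$ has independent $N(0,\varsigma^2)$ entries and $\lambda=64dR^2$, the noise condition holds with probability at least $1-\gamma$ whenever*

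$$\varsigma^2\le\frac{cR_0}{R^2\big(NdR^2\log N+\log(1/\gamma)\big)}.$$

The expected noise energy is $\varsigma^2d^N$, which can be exponentially larger than the signal energy. The second result recovers the graph as well as the ranks.

**Theorem 4.2 (topology recovery).** *In the setting of Theorem 3.7, use the objective $g=\phi-\lambda\log F$, where*

$$\lambda\ge4dDR,\qquad2\lambda N\log\kappa<d.$$

1. *From every start $\mathbf r\le\mathbf n$, including the empty graph, ALE with radius $h\ge1$ reaches $\mathbf n$ within $\lceil R/h\rceil$ sweeps and stays there.*
2. *Every structure other than $\mathbf n$ that cannot be improved by changing one coordinate by one has a bypass.*

By (2), the hypotheses hold with probability at least $1-\gamma$ for Gaussian cores when $\lambda=4dDR$ and $d\ge C(NDR)^2(D+\log(N/\gamma))$.

With $h=1$, the two theorems use $O(Ks)$ and $O(KR)$ evaluations. By comparison, a uniform sample from a neighborhood with at least two values per coordinate equals $\mathbf n$ with probability at most $2^{-K}$.

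## 5. Concluding Remarks

In both models, the fidelity approximately factorizes over the bonds until rerouting becomes possible. This accounts for the low rank of the landscape and for the success of coordinatewise search. For near-isometric cores, it also shows that every spurious local minimum of $g$ contains a bypass.

**Limitation.** The results concern planted data and exact evaluations, and they do not establish low-rankness for arbitrary tensors. Theorem 3.2 needs an order that is polynomial in $R$ for fixed $s$, but doubly exponential in $s$. It therefore does not cover the small orders used in experiments. Our error bound does not vanish at fixed $d$ and does not imply the cross-approximation criterion of Li et al. (2023), so Section 4 analyzes ALE directly. Theorem 3.7 needs $d\ge D$ and does not determine the fidelity at structures with a bypass.

## References

- Caro, M. C., McHugh, N., and Strelchuk, S. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165, 2026.
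- Chen, Z., Lu, J., and Zhang, A. R. One-dimensional tensor network recovery. arXiv:2207.10665, 2022.
- Evenbly, G. Gauge fixing, canonical forms and optimal truncations in tensor networks with closed loops. arXiv:1801.05390, 2018.
- Hashemizadeh, M., Liu, M., Miller, J., and Rabusseau, G. Adaptive learning of tensor network structures. arXiv:2008.05437, 2020.
- Hastings, M. B. Random unitaries give quantum expanders. *Phys. Rev. A*, 2007.
- Khavari, B. and Rabusseau, G. Lower and upper bounds on the pseudo-dimension of tensor network models. *NeurIPS*, 2021.
- Lancien, C. and Pérez-García, D. Correlation length in random MPS and PEPS. *Ann. Henri Poincaré*, 2022.
- Landsberg, J. M., Qi, Y., and Ye, K. On the geometry of tensor network states. *Quantum Inf. Comput.*, 2012.
- Li, C. and Sun, Z. Evolutionary topology search for tensor network decomposition. *ICML*, 2020.
- Li, C., Zeng, J., Tao, Z., and Zhao, Q. Permutation search of tensor network structures via local sampling. *ICML*, 2022.
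- Li, C., Zeng, J., Li, C., Caiafa, C., and Zhao, Q. Alternating local enumeration (TnALE): Solving tensor network structure search with fewer evaluations. *ICML*, 2023.
- Molnár, A., Garre-Rubio, J., Pérez-García, D., Schuch, N., and Cirac, J. I. Normal projected entangled pair states generating the same state. *New J. Phys.*, 2018.
- Oseledets, I. V. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- Pisier, G. Random matrices and subexponential operator spaces. *Israel J. Math.*, 2014.
- Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N., and Brunner, N. Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287, 2019.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- Ye, K. and Lim, L.-H. Tensor network ranks. arXiv:1801.02662, 2018.

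## A. Theoretical Analysis with Proofs

### A.1. Truncating a mixing ring

Scale the cores as in Definition 3.1. For matrices $O_e$ placed on the edges, define

$$\mathcal X[O](i_1,\dots,i_N)=\operatorname{tr}\big(A_1^{i_1}O_1\cdots A_N^{i_N}O_N\big).$$

Unspecified insertions are identities. The map $B\mapsto S^\top BS'$ has trace $\operatorname{tr}S\operatorname{tr}S'$. Hence

$$\langle\mathcal X[O],\mathcal X[O']\rangle=\operatorname{Tr}(\mathsf O_N\mathsf T_N\cdots\mathsf O_1\mathsf T_1),\qquad\mathsf O_e(B)=O_e^\top BO'_e.\tag{3}$$

Any such trace is at most $R^2$ times the norm of the map in absolute value. Along an arc of $\ell$ vertices from edge $e$ to edge $g$, the cross terms from Definition 3.1 vanish, so

$$\|\mathsf T_g\cdots\mathsf T_{e+1}-\langle\sigma_e,\cdot\rangle\rho_g\|\le\eta^\ell.\tag{4}$$

**Lemma A.1 (arbitrary projectors).** *Number the edges of an arc $0,\dots,\ell$. For $j\ge1$, let $p_j$ be an orthogonal projector on edge $j$, and let $\mathsf P_j(B)$ be either $p_jBp_j$ or $Bp_j$. Put*

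$$\mathsf F=\mathsf P_\ell\mathsf T_\ell\cdots\mathsf P_1\mathsf T_1,\qquad\theta=\prod_j\tau(p_j).$$

*If $\eta\le1/100$, then $\|\mathsf F\|\le C$ and $\langle\sigma_\ell,\mathsf F\rho_0\rangle=\theta\pm C\eta(1-\theta)$.*

*Proof.* Write $q_j=I-p_j$, $\delta_j=\tau(q_j)$ and $\theta_j=1-\delta_j$. Each $\mathsf P_j$ is a self-adjoint contraction. We have $|q_j|=\sqrt{\delta_j}$ and $|\tau(Mq_j)|\le\|M\|_{\rm op}\delta_j$ for every $M$. Expanding $p_j=I-q_j$ gives

$$|\mathsf P_j\rho_j-\rho_j|\le3\sqrt{\delta_j},\qquad|\mathsf P_j\sigma_j-\sigma_j|\le3\sqrt{\delta_j},\qquad\langle\sigma_j,\mathsf P_j\rho_j\rangle=\theta_j\pm9\eta\delta_j.$$

Given $B_0$, let $B_j=\mathsf P_j\mathsf T_jB_{j-1}$, and set

$$x_j=\langle\sigma_j,B_j\rangle,\qquad y_j=|\mathsf D_jB_{j-1}|,\qquad u_j=\sqrt{\delta_j}\,|x_{j-1}|.$$

Then $B_j=\mathsf P_j(x_{j-1}\rho_j+\mathsf D_jB_{j-1})$. Using $\mathsf D_j^*\sigma_j=0$ and $\mathsf D_{j+1}\rho_j=0$, we obtain

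$$|x_j-\theta_jx_{j-1}|\le\sqrt{\delta_j}\,(9\eta u_j+3y_j),\qquad y_{j+1}\le\eta(3u_j+y_j).\tag{5}$$

In particular $|x_j|\le(1-\delta_j/2)|x_{j-1}|+3\sqrt{\delta_j}\,y_j$. Squaring and using $6u_jy_j\le u_j^2/4+36y_j^2$ gives

$$x_j^2\le x_{j-1}^2-u_j^2/4+45y_j^2.$$

Also $y_{j+1}^2\le18\eta^2u_j^2+2\eta^2y_j^2$. Therefore

$$x_j^2+50y_{j+1}^2\le x_{j-1}^2+50y_j^2-u_j^2/8.\tag{6}$$

So all $|x_j|$ and $y_j$ are at most $C|B_0|$, which proves $\|\mathsf F\|\le C$.

Now take $B_0=\rho_0$, so that $x_0=1$ and $y_1=0$. By (6), $|x_j|\le1$ and

$$\sum_ju_j^2\le\min\Big(8,\sum_j\delta_j\Big)\le C(1-\theta).$$

By (5), $\sum_jy_j^2\le16\eta^2\sum_ju_j^2$. Unroll the first inequality in (5) and apply Cauchy–Schwarz:

$$|x_\ell-\theta|\le\Big(\sum_j\delta_j\prod_{i>j}\theta_i\Big)^{1/2}\cdot21\eta\Big(\sum_ju_j^2\Big)^{1/2}.$$

The first sum telescopes to $1-\theta$, and the claim follows. ∎

### A.2. Proof of Lemma 3.5

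Factor $P_i=U_iV_i$ with inner dimension $t$. The polynomial

$$\pi(M)=\det\big(V_1(M\otimes I)U_2\big)$$

satisfies $\pi(zM)=z^t\pi(M)$. It suffices to find a unitary zero of $\pi$.

Suppose there is none. Then $\pi$ has a winding number along each loop in $U(n)$. Along $\vartheta\mapsto e^{i\vartheta}I$, $0\le\vartheta\le2\pi$, this number is $t$. The determinant induces an isomorphism from the fundamental group of $U(n)$ to $\mathbb Z$. Hence this loop is homotopic to $n$ copies of $\vartheta\mapsto\operatorname{diag}(e^{i\vartheta},1,\dots,1)$. It follows that $n$ divides $t$, a contradiction. ∎

### A.3. Proof of Theorem 3.2

If no edge is deficient, both sides vanish. So assume that some edge is deficient. Set

$$\Lambda=R/\eta,\qquad m=2^s,\qquad q=\lceil\Lambda^{C_1m}\rceil,\qquad L=\lceil C_2m\log\Lambda\rceil.$$

We choose the absolute constants large enough, in the order $C_1$, $C_2$, $C_0$.

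Let $k=\lceil R\log(1/\eta)\rceil\le\Lambda$. If there are at most $k$ deficient edges, let $S$ consist of all of them. Otherwise let $S$ consist of any $k$ of them. Put $\Theta_S=\prod_{e\in S}r_e/n_e$. In the second case $\Theta\le\Theta_S\le\eta$. In both cases,

$$1-\Theta_S\ge1/R,\qquad1-\Theta_S\ge(1-\eta)(1-\Theta).\tag{7}$$

Deleting $S$ leaves an arc with at least $N/\Lambda$ vertices, which we call the *free arc*. Take every $L$-th edge in it and apply the pigeonhole principle to the planted ranks. Since $N\ge\Lambda^{C_0m}$, we obtain $qm$ edges with a common planted rank $n$. They are at distance at least $L$ from one another and from the ends of the free arc. Divide them into $q$ consecutive *windows* of $m$ edges.

Suppose orthogonal projectors $p_e$ of rank $r_e$ are inserted on $S$. In (3), apply (4) to $L$ vertices of the free arc and Lemma A.1 to the rest. Since $R^2\eta^L\le\eta/R$, (7) gives

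$$\|\mathcal X\|^2=1\pm\eta/R,\qquad\langle\mathcal X,\mathcal X[p]\rangle,\ \|\mathcal X[p]\|^2=\Theta_S\pm C\eta(1-\Theta_S).\tag{8}$$

The next lemma says that the planted ring can be truncated at a deficient edge with almost no change in its overlap with a given competitor.

**Lemma A.2 (truncating one bond).** *Let $\mathcal Z\in TNS(\mathbf r)$ have unit norm, and let $e\in S$. Let $\mathcal X'$ be obtained from $\mathcal X$ by inserting orthogonal projectors on some edges of $S\setminus\{e\}$. Then there is an orthogonal projector $p$ of rank $r_e$ on edge $e$ such that*

$$|\langle\mathcal X'-\mathcal X'[p],\mathcal Z\rangle|\le\Lambda^{-2}.$$

*Proof.* **Step 1: the overlap factorizes on some window.** For an edge $g$, define

$$\omega_g(O,O')=\langle\sigma_g,O^\top\rho_gO'\rangle,\qquad w_g(O)=\omega_g(I,O)=\omega_g(O,I).$$

Note that $\omega_g(I,I)=1$.

Consider two patterns of insertions into $\mathcal X'$, with spectral norms at most one, jointly supported on $e$ and at most two windows. The edges of these windows divide the free arc into at most $2m+1$ stretches of length at least $L$. Applying (4) to each stretch in (3) gives

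$$\langle\mathcal X'[O],\mathcal X'[O']\rangle=\beta(O_e,O'_e)\prod_g\omega_g(O_g,O'_g)\pm C^mR^2\eta^L.\tag{9}$$

Here $g$ ranges over the window edges. The factor $\beta$ comes from the complement of the free arc and does not depend on the windows. The map along that complement has norm at most $C$, by Lemma A.1 applied on each side of $e$. This justifies the error term and gives $|\beta|\le C$.

For window $a$, with edges $g_1,\dots,g_m$ in cyclic order, consider the tensors

$$\mathcal V_a=\mathcal X'[O_e,O_{g_1},\dots,O_{g_m}]-\Big(\prod_jw_{g_j}(O_{g_j})\Big)\mathcal X'[O_e],$$

where all the displayed insertions are matrix units. For each $a$ separately, choose them to maximize $|\langle\mathcal V_a,\mathcal Z\rangle|$.

By (9), $\|\mathcal V_a\|^2\le C^m$. For $a\ne b$, the four main terms in $\langle\mathcal V_a,\mathcal V_b\rangle$ cancel, so

$$|\langle\mathcal V_a,\mathcal V_b\rangle|\le C^mR^2\eta^L\le1/q.$$

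The Gram matrix of the $\mathcal V_a$ therefore has norm at most $C^m$, and $\sum_a\langle\mathcal V_a,\mathcal Z\rangle^2\le C^m$. Fix a window whose term in this sum is smallest. For this window and all indices,

$$\big\langle\mathcal X'[E_{ab},E_{x_1y_1},\dots,E_{x_my_m}],\mathcal Z\big\rangle=z_{ab}\prod_{j=1}^m(W_j)_{x_jy_j}\pm\delta,\tag{10}$$

where

$$z_{ab}=\langle\mathcal X'[E_{ab}],\mathcal Z\rangle,\qquad W_j=\rho_{g_j}\sigma_{g_j}/n,\qquad\delta=C^m/\sqrt q.$$

Every singular value of $W_j$ is at least $1/(2R)$.

**Step 2: the window acts as one bond of rank $n$.** Let $B_v^i$ be cores of $\mathcal Z$. Multiply the matrices $\sum_iA_v^i\otimes B_v^i$, together with the projectors already inserted, along the arcs between $e,g_1,\dots,g_m$. This writes the left side of (10) as

$$\operatorname{tr}\big[(E_{ab}\otimes I_{r_e})H_0(E_{x_1y_1}\otimes I)H_1\cdots(E_{x_my_m}\otimes I)H_m\big]$$

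for fixed matrices $H_0,\dots,H_m$. Define

$$Q_j=\sum_{x,y=1}^nE_{xy}\otimes\big[H_{j-1}(E_{xy}\otimes I_{r_{g_j}})\big].$$

The matrix $\sum_{x,y}E_{xy}\otimes E_{xy}$ has rank one. Hence $\operatorname{rank}Q_j\le r_{g_j}\le n+s$.

Pair adjacent matrices $Q_j$ and apply Lemma 3.5 to each pair. Repeat with the resulting products, for $s$ rounds in total. Each round lowers the rank bound by one, because none of $n+1,\dots,n+s$ is divisible by $n$. This is where $s<R_0$ is used. We obtain unitaries $M_1,\dots,M_{m-1}$ such that

$$P=Q_1(M_1\otimes I)Q_2\cdots(M_{m-1}\otimes I)Q_m(I_n\otimes H_m)$$

has rank at most $n$.

**Step 3: comparing ranks.** The matrix $P$ acts on $\mathbb C^n\otimes\mathbb C^{n_e}\otimes\mathbb C^{r_e}$. Its partial trace $P'$ over the last factor is a sum of $r_e$ submatrices of $P$. Thus $\operatorname{rank}P'\le nr_e$.

The entry of $P'$ in position $((x_1,b),(y_m,a))$ is obtained by multiplying the left side of (10) by $\prod_{j<m}(M_j)_{y_jx_{j+1}}$ and summing over the $2m-2$ inner indices. Entries of unitaries have modulus at most one, and $P'$ has at most $R^2$ rows. Therefore

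$$\big\|P'-(W_1M_1\cdots M_{m-1}W_m)\otimes z^\top\big\|_{\rm op}\le R^{2m}\delta.$$

Let $t$ be the $(r_e+1)$-th singular value of $z$. The Kronecker product above has at least $n(r_e+1)$ singular values of size at least $(2R)^{-m}t$. Since $\operatorname{rank}P'\le nr_e$, we get $t\le(2R)^mR^{2m}\delta$.

Let $p$ project onto the top $r_e$ left singular vectors of the real matrix $z$. Then

$$|\langle\mathcal X'-\mathcal X'[p],\mathcal Z\rangle|=|\operatorname{tr}((I-p)z)|\le Rt\le\Lambda^{-2},$$

by the choice of $C_1$. ∎

**Lower bound on the error.** Fix a unit $\mathcal Z\in TNS(\mathbf r)$, and apply Lemma A.2 successively to the edges of $S$. Since $|S|\le\Lambda$, the resulting projectors satisfy

$$|\langle\mathcal X,\mathcal Z\rangle|\le\|\mathcal X[p]\|+\eta/R.$$

By (7) and (8), $F(\mathbf r)\le\Theta_S+C\eta(1-\Theta_S)$. Using (7) again gives $\mathrm{RSE}(\mathbf r)\ge(1-C\eta)(1-\Theta)$.

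**Upper bound on the error.** If $\Theta\le\eta$, then $\mathrm{RSE}\le1\le(1+2\eta)(1-\Theta)$. Otherwise $S$ contains every deficient edge, so $\mathcal X[p]\in TNS(\mathbf r)$ for any projectors of ranks $r_e$ on $S$. By (8),

$$\|\mathcal X-\mathcal X[p]\|^2/\|\mathcal X\|^2\le(1+C\eta)(1-\Theta).\qquad∎$$

### A.4. Proof of Proposition 3.3

Scale the entries of core $v$ to have variance $1/(dn_{v-1})$. Then $\mathbb E\,\mathsf T_v(B)=\tau(B)I$. Put

$$\eta'=\frac{C\,(R+\log(N/\gamma))}{R_0\sqrt d}.$$

By hypothesis, $\eta'$ is at most a small constant times $\eta$.

**Concentration of the transfer operators.** For standard Gaussian matrices $G_i$ of size $n_{v-1}\times n_v$,

$$\|\mathsf T_v-\mathbb E\mathsf T_v\|=\frac{\|M\|_{\rm op}}{d\sqrt{n_{v-1}n_v}},\qquad M=\sum_{i=1}^d\big(G_i\otimes G_i-\mathbb E\,G_i\otimes G_i\big).$$

Replace the expectation by an independent copy using Jensen's inequality, and rotate each pair of copies by $45^\circ$. This gives

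$$\mathbb E\operatorname{tr}(MM^\top)^p\le4^p\,\mathbb E\operatorname{tr}(M'M'^\top)^p,\qquad M'=\sum_iG_i\otimes G_i',$$

where the $G'_i$ are independent copies of the $G_i$.

The last expectation is the sum of the squares of the numbers $\mathbb E\operatorname{tr}(G_{i_1}G_{i_2}^\top\cdots G_{i_{2p}}^\top)$. By Wick's formula, each lies in $[0,t_p]$, where

$$t_p=\mathbb E\operatorname{tr}(G_1G_1^\top)^p\le R\,\big(C(R+p)\big)^p.$$

Their sum is $d^pt_p$, because $\sum_iG_i$ has the law of $\sqrt d\,G_1$. Hence $\mathbb E\|M\|_{\rm op}^{2p}\le4^pd^pt_p^2$. Apply Markov's inequality with $p=\lceil R+\log(4N/\gamma)\rceil$. With probability at least $1-\gamma/2$,

$$\|\mathsf T_v-\tau(\cdot)I\|\le\eta'\quad\text{for all }v.\tag{11}$$

**Fixed points.** Consider the sets $\{B=B^\top:\tau(B)=1,\ |B-I|\le1\}$, one for each edge. By (11), the map $\psi_v(B)=\mathsf T_vB/\tau(\mathsf T_vB)$ sends one such set into the next and is $C\eta'$-Lipschitz. The contraction principle gives matrices $\rho_e$ with

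$$\mathsf T_v\rho_{v-1}=c_v\rho_v,\qquad c_v=1\pm2\eta'.$$

Let $\tilde\rho_e$ be the result of starting from $I$ at edge $e$ and applying the maps $\psi_v$ once around the ring. Since $N\ge R$,

$$\|\rho_e-\tilde\rho_e\|_{\rm op}\le\sqrt R\,(C\eta')^N\le C\eta'.$$

At each step of this iteration, the input $B$ is independent of the next core. Suppose that $\tau(B)=1$ and $0\preceq B\preceq2I$. For a fixed unit vector $x$, the number $x^\top\mathsf T_v(B)x$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one and are at most $2/(dR_0)$. Bernstein's inequality and a $1/4$-net give $\|\mathsf T_v(B)-I\|_{\rm op}\le\eta'$, except with probability $\gamma/(4N^2)$.

Induction and a union bound give $\|\tilde\rho_e-I\|_{\rm op}\le C\eta'$ for all $e$, except with probability $\gamma/4$. The same bound follows for $\rho_e$.

The adjoints $\mathsf T_v^*$ have the same form, so the same argument produces matrices $\sigma_e$. Rescale them so that $\langle\rho_e,\sigma_e\rangle=1$. Pairing with $\rho_{v-1}$ shows that $\mathsf T_v^*\sigma_v=c_v\sigma_{v-1}$. Finally, divide core $v$ by $\sqrt{c_v}$. By (11), Definition 3.1 holds with parameter $C\eta'\le\eta$. ∎

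### A.5. Proof of Corollary 3.4

(1) Take $\hat f=\phi+\lambda-\lambda\Theta$. Split the coordinates after $r_j$. Then $\phi+\lambda$ is the sum of a function of the left coordinates, a function of the right coordinates, $dr_jr_{j+1}$ and $dr_1r_N$. Together with $\Theta$, this gives rank at most five.

(2) On the stated box, $\phi=(1\pm3\varepsilon)\phi_0$ with $\phi_0=\phi(\mathbf n)$. Write $\Theta=e^{-w}$. It suffices to approximate

$$b(w)=\frac1{\phi_0+\lambda(1-e^{-w})}=\sum_{j\ge0}\frac{\lambda^j}{(\phi_0+\lambda)^{j+1}}\,e^{-jw}.$$

Either $w=0$ or $w\ge1/R$. In the second case, keeping the terms with $j<\lceil R\log(1/\varepsilon)\rceil$ loses at most an $\varepsilon$ fraction of the sum.

Round each remaining exponent $j\ge1$ up to a power of $1+\varepsilon$. The result lies between $(1-\varepsilon)b((1+\varepsilon)w)$ and $b(w)$. By concavity of $1-e^{-w}$, we have $b((1+\varepsilon)w)\ge b(w)/(1+\varepsilon)$.

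Only $O(\varepsilon^{-1}\log(R/\varepsilon))$ distinct exponents remain, and every real power of $\Theta$ has rank one. To correct the value at $w=0$, add a multiple of the rank-one indicator of $\{\mathbf r\ge\mathbf n\}$. ∎

### A.6. Proof of Theorem 3.7

Scale the singular values of each $A_v$ into $[1,\kappa]$, and put $G_v=A_v^\top A_v$. Up to a scalar,

$$\mathcal X=\Big(\bigotimes_vA_v\Big)\Phi,\qquad\Phi=\bigotimes_e\frac1{\sqrt{n_e}}\sum_{i=1}^{n_e}\mathbf e_i\otimes\mathbf e_i.$$

We use the following case of the quantum Finner inequality (Renou et al., 2019, Theorem 2). Suppose that parties share independent bipartite states with joint vector $\Phi$, and that $Q_S$ is an orthogonal projector held by party $S$. Then

$$\Big\langle\Phi,\bigotimes_SQ_S\,\Phi\Big\rangle\le\prod_S\langle\Phi,Q_S\Phi\rangle^{1/2}.\tag{12}$$

(1) Let $\Phi'$ keep only the terms $i\le\min(r_e,n_e)$ on each edge, without renormalizing. Obtain $\mathcal Z\in TNS(\mathbf r)$ from $\Phi'$ by applying $A_vG_v^{-1}$ at each $v\in U$ and $A_v$ elsewhere. Put $H=\langle\Phi,\bigotimes_{v\notin U}G_v\,\Phi\rangle$. Every truncated edge has both ends in $U$, so

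$$\langle\mathcal X,\mathcal Z\rangle=\Theta H,\qquad\|\mathcal Z\|^2\le\Theta H,\qquad\|\mathcal X\|^2\le\kappa^{2|U|}H.$$

This proves the first claim.

(2) Partition $U$ into the connected components $S$ of the graph of surplus edges, allowing singletons. Let $\partial S$ be the set of edges leaving $S$. It contains no surplus edge. Since there is no bypass, every deficient edge lies in exactly two of these boundaries.

Fix a unit $\mathcal Z\in TNS(\mathbf r)$. Let $P_S$ project onto the column space of its $S$-unfolding. Then $\operatorname{rank}P_S\le\prod_{e\in\partial S}r_e$, and

$$\langle\mathcal X,\mathcal Z\rangle^2\le\Big\|\bigotimes_SP_S\,\mathcal X\Big\|^2.$$

Let $V_S$ be the map from the boundary indices of $S$ to its modes, obtained by attaching the normalized interior pairs and applying the cores. Its norm is at most $\kappa^{|S|}$. Hence $V_S^\top P_SV_S\preceq\kappa^{2|S|}Q_S$ for a projector $Q_S$ of rank at most $\prod_{e\in\partial S}r_e$.

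Let $U^+$ consist of $U$ and its planted neighbors. Bound $G_v\preceq\kappa^2I$ on $U^+\setminus U$. No planted edge joins $U$ to the complement of $U^+$, so the remaining expectation factorizes:

$$\Big\|\bigotimes_SP_S\,\mathcal X\Big\|^2\le\kappa^{2|U^+|}\Big\langle\Phi,\bigotimes_SQ_S\,\Phi\Big\rangle\Big\langle\Phi,\bigotimes_{v\notin U^+}G_v\,\Phi\Big\rangle.$$

The last factor is at most $\|\mathcal X\|^2$. The boundary marginals of $\Phi$ are maximally mixed, so $\langle\Phi,Q_S\Phi\rangle\le\prod_{e\in\partial S}r_e/n_e$. By (12), the middle factor is at most $\Theta$.

(3) It remains to show that a bypass gives $F>\Theta$ when $\kappa=1$. The cores are isometries, so it suffices to approximate $\Phi$. Start from the natural representation of $\Phi'$. Take a deficient edge $e$ and a simple path of surplus edges joining its ends. Each path edge $g$ has the unused index $n_g+1$.

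At each path vertex, add one core entry. It accepts the unused indices on the incident path edges and index $1$ on all other incident edges. It outputs the basis vector with index $r_e+1$ on $e$, if $e$ is incident, and index $1$ on every other edge.

In a nonzero term of the contraction, either all path vertices use their new entry or none does. The contraction is therefore a sum of distinct terms of $\Phi$, comprising those of $\Phi'$ and at least one more. Its fidelity is the fraction of terms retained, which exceeds $\Theta$. ∎

### A.7. Proofs for Section 4

**Proof of Theorem 4.1.** Suppose the current structure lies in $[\mathbf n,\mathbf n+s\mathbf 1]$, and consider an update of edge $e$. All candidate ranks are at most $3R$, so $\mathcal Z-\mathcal X$ is a ring with ranks at most $4R$. With $t=\|\mathcal Z-\mathcal X\|$,

$$\|\mathcal Y-\mathcal Z\|^2\ge\|\mathcal E\|^2+t^2-2\nu t.\tag{13}$$

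The slope of $\phi$ in $r_e$ lies between $2dR_0$ and $4dR$.

A candidate with $r_e\ge n_e$ has loss in $[\|\mathcal E\|^2-\nu^2,\|\mathcal E\|^2]$. Since $\lambda\nu^2<2dR_0$, the smallest such candidate beats the larger ones.

For a candidate $r_e=n_e-j$ with $j\ge1$, Theorem 3.2 gives $t^2\ge j/(2R)$. The hypotheses give $\nu^2\le1/(64R)$, so $\nu\le t/4$. By (13), the loss is at least $\|\mathcal E\|^2+j/(4R)$. Whenever this candidate is enumerated, so is $n_e$. Relative to $n_e$, it saves at most $4dRj$ parameters and pays at least $\lambda j/(4R)\ge16dRj$.

The update therefore replaces $r_e$ by $\max(n_e,r_e-h)$. This proves the first statement.

For the second, the rings defining $\nu$ are values of a polynomial map of degree $N$ in $P=16NdR^2$ parameters. Suppose $M$ of these unit tensors are pairwise $\epsilon$-separated, with $\epsilon\le1$. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $J=P+\lceil2\pi\epsilon^{-1}\log M\rceil$ hyperplanes give them distinct strict sign patterns.

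Warren's theorem states that $J\ge P$ real polynomials of degree at most $N$ in $P$ variables have at most $(4eNJ/P)^P$ strict sign patterns. It follows that $\log M\le CP\log(N/\epsilon)$. Dudley's inequality and Gaussian concentration (Vershynin, 2018) now give

$$\nu^2\le C\varsigma^2\big(P\log N+\log(1/\gamma)\big)$$

with probability at least $1-\gamma$. Under the stated bound on $\varsigma$, this is at most $R_0/(64R^2)=dR_0/\lambda$. ∎

**Proof of Theorem 4.2.** By Theorem 3.7, at a structure without a bypass, $g$ differs from $\phi-\lambda\log\Theta$ by less than $d$. We consider two moves.

First, lower a surplus coordinate by one at a structure without a bypass. This creates no bypass, leaves $\Theta$ unchanged, and lowers $\phi$ by at least $2d$. So $g$ strictly decreases.

Second, raise a deficient coordinate by one at a structure $\mathbf r\le\mathbf n$. This raises $\log\Theta$ by at least $1/R$ and $\phi$ by at most $2dD$. Since $\lambda/R-2dD\ge2d$, again $g$ strictly decreases.

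One of these moves is available at every structure other than $\mathbf n$ that has no bypass. This proves the second statement.

For the first, vary one coordinate of a structure $\mathbf r\le\mathbf n$. Each candidate has at most one surplus edge, whereas a bypass needs at least two. Thus $g$ strictly decreases along this coordinate up to $n_e$ and strictly increases afterwards. The update replaces $r_e$ by $\min(n_e,r_e+h)$, and the claim follows. ∎
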